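# Truncated linear statistics with prescribed ranks in the one dimensional one-component plasma: merging peaks and polymer-shaped droplets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large deviations of $s=(1/N)\sum_{i\in A}x_i$, where $x_1<\dots<x_N$ are the positions of the charges of a harmonically confined $1d$ one-component plasma and $A$ is a prescribed set of ranks. When $A$ consists of the $\kappa N$ highest ranks, the constrained plasma is known to have at most one delta peak and only third-order transitions. We show that both features depend on this choice. For finitely many macroscopic blocks of ranks, we obtain the rate function and an exact criterion for a second-order transition, which can occur already for two blocks. Our main results concern a frozen random set, containing each rank independently with probability $0<\kappa<1$. The logarithm of the probability density of a fixed deviation $\Delta\neq0$ is then a Gaussian term of order $N^3$ plus a term of order $N^{7/3}|\Delta|^{4/3}$, whose amplitude we compute. Conditioned on this deviation, the plasma breaks into droplets. The droplet of a given bulk charge holds of order $N^{2/3}$ charges on a length scale $N^{-5/3}$. Its rescaled density profile converges in law to the monomer density of a closed self-repelling Brownian polymer of random length.

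## 1. Introduction

The one dimensional one-component plasma ($1d$OCP), or jellium, describes $N$ equal charges on a line in a neutralising background [1, 2]. In units where the gas has a size of order one, its Boltzmann weight is $e^{-\beta E}$ with

$$\beta E=\frac{N^2}{2}\sum_{i=1}^N x_i^2-\alpha N\sum_{i\neq j}|x_i-x_j| . \tag{1}$$

The coupling $\alpha>0$ is fixed throughout. On the ordered sector $x_1<\dots<x_N$, completing the squares gives

$$\beta E=\frac{N^2}{2}\sum_{i=1}^N (x_i-x_i^*)^2+\text{const},\qquad x_i^*=\frac{2\alpha}{N}(2i-N-1). \tag{2}$$

The plasma is thus a Gaussian vector centred on a crystal and conditioned to be ordered [2, 3]. Its large deviations have been computed for the rightmost charge [4], for gaps and counting statistics [5], and for full linear statistics [6, 7].

Flack, Majumdar and Schehr [8] considered the sum of the positions of the $\kappa N$ rightmost charges. This is a truncated linear statistics, a notion introduced for random matrices in [9] and developed in [10]. They found a distribution of the form $e^{-N^3\phi}$ with five phases, all separated by third-order transitions. In four of these phases, a finite fraction of the charges condenses into a single delta peak.

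In this paper we ask how much of this picture is due to the selected charges being the rightmost ones. For a nonempty set of ranks $A\subset\{1,\dots,N\}$ we define

$$s=\frac1N\sum_{i\in A}x_i,\qquad s_A^*=\frac1N\sum_{i\in A}x_i^*,\qquad \kappa_N=\frac{|A|}{N}, \tag{3}$$

and denote the probability density of $s$ by $\mathcal P_A(s)$. We want to know, in particular, how the plasma realises an atypical value of $s$ when $A$ is a *typical* set.

For the Laguerre log-gas, Grabsch, Majumdar and Texier [11] studied the average of the distribution over all subsets of a given size. There a whole range of values of $s$ is reached by changing the subset, at a cost of order $N$ and without deforming the gas. Here $A$ is frozen, so the charges have to move. To our knowledge this problem has not been considered.

We now state our results. We write $\check f$ for the greatest convex minorant of a function $f$.

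**Theorem 1 (finitely many blocks).** *Let $\mathcal A\subset[0,1]$ be a nonempty finite union of disjoint closed intervals of positive length. Let $A=\{i: i/N\in\mathcal A\}$ and $F(u)=|\mathcal A\cap[0,u]|$. Then $-N^{-3}\ln\mathcal P_A(s)$ converges to the convex $C^1$ function $\phi(s)$ given by (19). Its second derivative is continuous except for finitely many jumps, which occur exactly when delta peaks merge.*

*Let $s^*$ be the minimiser of $\phi$. There is a jump at some $s>s^*$ if and only if a connected component of $\{F>\check F\}$ contains the right ends of two intervals of $\mathcal A$. For $s<s^*$ the same criterion applies to the mirror image $1-\mathcal A$.*

Thus one block never produces a second-order transition. For $\mathcal A=[0,\frac13]\cup[\frac12,\frac23]$, on the other hand, $\phi''$ jumps from $18/5$ to $4$ at $s=3\alpha/2$.

Next, let $A$ contain each rank independently with a fixed probability $0<\kappa<1$. We ignore the event $A=\emptyset$, whose probability tends to zero. A deviation $s=s_A^*+\Delta$ turns out to select a characteristic number of charges,

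$$\ell=\frac1\kappa\left(\frac{(1-\kappa)N^2\Delta^2}{4\alpha^2}\right)^{1/3}. \tag{4}$$

Let $B$ be a two-sided standard Brownian motion. We need the known constant [12]

$$c_0=\mathbb E\max_{u\in\mathbb R}\,[B(u)-u^2]=-\frac{2^{-2/3}}{2\pi i}\int_{-i\infty}^{i\infty}\frac{z\,dz}{\mathrm{Ai}(z)^2}\approx0.7907 . \tag{5}$$

**Theorem 2 (random ranks: the distribution).** *Let $\Delta=\Delta_N$ be a bounded deterministic sequence with $N|\Delta|\to\infty$. Then*

$$\ln\mathcal P_A(s_A^*+\Delta)=-\frac{N^3\Delta^2}{2\kappa_N^2}+(1+o(1))\,2^{5/3}c_0\,\frac{[\alpha(1-\kappa)]^{2/3}}{\kappa^2}\,N^{7/3}|\Delta|^{4/3}, \tag{6}$$

*where $o(1)\to0$ in probability with respect to $A$.*

The first term is the cost of translating the whole plasma rigidly, so no transition survives on the scale $N^3$. The second term is the energy gained by breaking the crystal into droplets.

Two definitions are needed to describe the droplets. First, let $X(u)=B(u)+u^2$, let $(u_-,u_+)$ be the component of $\{X>\check X\}$ containing $0$, and set $m=u_+-u_-$. The law of $m$ is known in terms of Airy functions [13, 14]. Second, an *Edwards ring* of length $m$ is a Brownian bridge from $0$ to $0$ of duration $m$, reweighted by

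$$\exp\Big(-\int L(z)^2\,dz\Big)$$

and normalised for each $m$. Here $L$ is the occupation density of the path. This is the closed version of the Edwards model of a self-repelling polymer [15], and $L$ is its monomer density.

**Theorem 3 (random ranks: the droplets).** *Fix $\Delta\neq0$ and $0<\theta<1$, and let $k=\lfloor\theta N\rfloor$. Draw $A$, and then draw the plasma conditioned on $s=s_A^*+\Delta$. Let $D=\{i:|x_i-x_k|\le\epsilon_N\}$, where $N^{-5/3}\ll\epsilon_N\ll N^{-1/3}$. Then, in law,*

$$\frac{N}{4\alpha\ell}\Big(x_k-x_k^*-\frac\Delta\kappa\Big)\longrightarrow\operatorname*{argmax}_u\,[B(u)-u^2], \tag{7}$$

$$\nu_N=\frac1\ell\sum_{i\in D}\delta_{\alpha N\ell\,(x_i-x_k)}\longrightarrow L(z)\,dz . \tag{8}$$

*In (8), $L$ is the monomer density of an Edwards ring of random length $m$, and the topology is that of weak convergence of finite measures. In particular $|D|/\ell\to m$ in law. The profile is frozen: for two independent thermal samples with the same $A$, the Prokhorov distance between the two measures $\nu_N$ tends to $0$ in probability.*

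Several ingredients come from other fields. The convex minorant construction of the ground state is that of isotonic regression [16] and of sticky particles [17]. For random data, the exponent $2/3$ and the limit law in (7) are classical at zero temperature [18, 13, 14]. For ordered particles under constant rank-dependent forces and without a trap, the gaps in a stable cloud are independent exponential variables [19]. The resulting mean-field profiles are reviewed in [20], and the decomposition into clouds is studied in [21]. Our task is to control the plasma at positive temperature and under the exact constraint on $s$, down to distances much smaller than the lattice spacing $1/N$. Identities of Jeulin and Vervaat then lead to the polymer.

Section 2 reduces $\mathcal P_A$ to a minimisation problem. Section 3 solves it and bounds the thermal fluctuations, for every $A$ and $N$. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, and Section 7 concludes. The properties of $X$ that we use are derived in the Appendix.

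## 2. The general setup for an arbitrary set of ranks

We take $N\ge2$ and use the variables

$$y_i=Nx_i,\qquad a=4\alpha,\qquad b_i=Nx_i^*=a\Big(i-\frac{N+1}2\Big).$$

Let $K=\{y_1\le\dots\le y_N\}$, let $\xi$ be the indicator vector of $A$, and put $n=|A|$, $S=N^2s$ and $S^*=\xi\cdot b$. By (2),

$$\mathcal P_A(s)=\frac{N^2}{Z}\int_K e^{-|y-b|^2/2}\,\delta(S-\xi\cdot y)\,dy,\qquad Z=\int_Ke^{-|y-b|^2/2}\,dy. \tag{9}$$

The conditioned plasma lives on the convex set $\Omega=\{y\in K:\xi\cdot y=S\}$. Let $p$ be the point of $\Omega$ closest to $b$, and let $I(S)=\frac12|p-b|^2$.

**Lemma 1.** *Let $c=(S-S^*)/n$. There is a constant $C$, depending only on $\alpha$, such that*

$$|\ln\mathcal P_A(s)+I(S)|\le N\ln(1+c^2)+CN .$$

*Proof.* Since $K$ contains the cube $b+[-a/2,a/2]^N$, we have $|\ln Z|\le CN$. On $\Omega$, convexity gives $|y-b|^2\ge|p-b|^2+|y-p|^2$. The first integral in (9) is therefore at most $(2\pi)^{(N-1)/2}e^{-I}$.

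For the lower bound, put $\epsilon=1/(1+c^2)$ and $\mathbf 1=(1,\dots,1)$. We keep only the points

$$y=(1-\epsilon)p+\epsilon(b+c\mathbf 1+\zeta),\qquad \zeta\in[-a/2,a/2]^N,\quad \xi\cdot\zeta=0 .$$

They lie in $\Omega$ and satisfy $\frac12|y-b|^2\le I+\epsilon N(c^2+a^2/4)\le I+CN$. For $\zeta$ uniform in the cube, the density of $\xi\cdot\zeta$ is maximal at $0$ and is supported on an interval of length $na$. These points therefore have measure at least $\epsilon^{N-1}a^N/(na)$ with respect to $\delta(S-\xi\cdot y)\,dy$. ∎

## 3. Minimum energy configuration and thermal fluctuations

### 3.1 The minimum energy configuration

We enforce the constraint by a force $t$ acting on the selected charges. In the notation of [8], $t=-N\mu$. Put $z=b+t\xi$ and

$$W(k)=\sum_{i\le k}z_i=\frac a2k(k-N)+t\,|A\cap[1,k]|,\qquad 0\le k\le N, \tag{10}$$

interpolated linearly between integers. Define

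$$p_i(t)=\check W(i)-\check W(i-1),\qquad \lambda_k=W(k)-\check W(k)\ge0 . \tag{11}$$

Then $p(t)\in K$, $\lambda_0=\lambda_N=0$ and $\lambda_k\,(p_{k+1}(t)-p_k(t))=0$. In terms of the gaps $g_k=y_{k+1}-y_k$, summation by parts gives

$$\tfrac12|y-z|^2=\tfrac12|p(t)-z|^2+\tfrac12|y-p(t)|^2+\sum_{k=1}^{N-1}\lambda_kg_k . \tag{12}$$

Hence $p(t)$ is the projection of $z$ onto $K$. Equivalently, it is the unique maximiser in

$$\Lambda(t)=\max_{y\in K}\big\{t\,\xi\cdot(y-b)-\tfrac12|y-b|^2\big\}.$$

The function $\Lambda$ is convex, with $\Lambda'(t)=\xi\cdot p(t)-S^*$. Since $K$ is invariant under translations along $\mathbf 1$, the centre of mass decouples:

$$\Lambda(t)=\tfrac12N\kappa_N^2t^2+G(t),\qquad G(t)=\max_{y\in K}\big\{t(\xi-\kappa_N\mathbf 1)\cdot(y-b)-\tfrac12|y-b|^2\big\}. \tag{13}$$

Here $G$ is convex and $G\ge G(0)=0$. As for any projection onto a convex set,

$$|p(t')-p(t)|^2\le(t'-t)\,\xi\cdot(p(t')-p(t)). \tag{14}$$

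By (13) and (14), the difference quotients of $\Lambda'$ lie in $[N\kappa_N^2,N\kappa_N]$. For each $S$ there is thus a unique $t$ with $\xi\cdot p(t)=S$, which we call the *multiplier*. For this value $p=p(t)$, and

$$I(S)=\max_{t'}\{t'(S-S^*)-\Lambda(t')\},\qquad I'(S)=t . \tag{15}$$

### 3.2 Thermal fluctuations

Let $t$ be the multiplier, and let $\langle\cdot\rangle$ denote the average in the conditioned plasma. The gaps $g\in[0,\infty)^{N-1}$ are affine coordinates on $\Omega$. By (12), their density is proportional to $e^{-H}$, with

$$H=\sum_k\lambda_kg_k+\tfrac12|y-p|^2 . \tag{16}$$

One can read $\lambda_k$ as the pressure across the $k$-th gap. Part (b) of the next lemma is an ideal gas law: where the pressure is much larger than $N$, the local density is close to the pressure.

**Lemma 2.** *(a) $\langle|y-p|^2\rangle\le N$.*

*(b) Let $J$ be a nonempty set of gap indices with $\lambda_*=\min_{k\in J}\lambda_k>0$. Put $w=\sum_{k\in J}g_k$ and $\bar w=\sum_{k\in J}1/\lambda_k$. Then*

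$$\Big\langle\Big(\frac{w-\bar w}{w+\bar w}\Big)^2\Big\rangle\le\frac{N+1/\bar w}{\lambda_*}. \tag{17}$$

*Proof.* (a) We use the standard dilation argument. For $0<\rho\le1$ the map $y\mapsto p+\rho(y-p)$ sends $\Omega$ into itself. It multiplies $\sum\lambda_kg_k$ by $\rho$, because this sum vanishes at $p$. Therefore

$$\rho^{N-1}\int e^{-\rho\sum\lambda_kg_k-\rho^2|y-p|^2/2}\,dg\le\int e^{-H}dg ,$$

with equality at $\rho=1$. Differentiating there gives $\langle\sum\lambda_kg_k+|y-p|^2\rangle\le N-1$.

(b) The vector $d^{(k)}=\partial y/\partial g_k$ has entries $1_{\{i>k\}}-|A\cap(k,N]|/n$, so $|d^{(k)}|\le\sqrt N$. Take $f(w)=(w-\bar w)/(w+\bar w)^2$. The integral of $\partial_{g_k}(g_kf(w)e^{-H})$ vanishes, which gives

$$\big\langle(\lambda_kg_k-1)f\big\rangle=\big\langle g_k\,[f'-f\,d^{(k)}\cdot(y-p)]\big\rangle .$$

Dividing by $\lambda_k$ and summing over $J$, we get

$$\langle(w-\bar w)f\rangle\le\frac1{\lambda_*}\big\langle w|f'|+w|f|\sqrt N\,|y-p|\big\rangle .$$

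Now $w|f|\le1$ and $w|f'|\le3w/(w+\bar w)^2\le1/\bar w$. Together with (a), this proves (17). ∎

## 4. Phase transitions for a finite number of blocks

### 4.1 The rate function

Let $\mathcal A$ be as in Theorem 1, with total length $\kappa$, and set $t=N\tau$. Then $W(uN)/N^2$ converges uniformly on $[0,1]$ to

$$\Psi_\tau(u)=2\alpha u(u-1)+\tau F(u). \tag{18}$$

The convex minorants also converge uniformly, and their slopes converge almost everywhere to $\chi_\tau=\check\Psi_\tau'$. Hence $\xi\cdot p(N\tau)/N^2\to\int_{\mathcal A}\chi_\tau$. These functions of $\tau$ have difference quotients in $[\kappa_N^2,\kappa_N]$, so their inverses converge locally uniformly. Lemma 1 and (15) now give $-N^{-3}\ln\mathcal P_A(s)\to\phi(s)$, where

$$\phi(s)=\int_{s^*}^s\tau(s')\,ds',\qquad s(\tau)=\int_{\mathcal A}\chi_\tau(u)\,du,\qquad s^*=s(0), \tag{19}$$

and $\tau(\cdot)$ is the inverse of $s(\cdot)$.

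By Lemma 2(a), the limiting density of the conditioned plasma is the image of Lebesgue measure on $[0,1]$ under $\chi_\tau$. This map is constant on each component of $O_\tau=\{\Psi_\tau>\check\Psi_\tau\}$, so we call these components *peaks*. The reflection $x\to-x$ reverses the ranks and the sign of $\tau$. It is therefore enough to treat $\tau>0$.

### 4.2 The second derivative

Let $c_1,\dots,c_q$ be those right ends of the intervals of $\mathcal A$ that lie in $(0,1)$. The peaks have three elementary properties.

1. Every $c_j$ lies in a peak, because $\Psi_\tau'$ jumps downwards there. Every peak contains some $c_j$, since otherwise $\Psi_\tau$ would be convex on it.
2. The set $O_\tau$ increases with $\tau$ and is contained in $\{F>\check F\}$. Indeed $\Psi_\tau/\tau=F+(2\alpha/\tau)u(u-1)$, and adding a convex function preserves the existence of a supporting line at a point.
3. Every peak has length $m<\tau/(2\alpha)$. Indeed, at its midpoint $\Psi_\tau$ exceeds its chord by at most $\tau m/4-\alpha m^2/2$.

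Let $m_j$ be the length of the $j$-th peak and $v_j$ the fraction of it covered by $\mathcal A$. Let $\Pi_\tau$ be the orthogonal projection of $L^2[0,1]$ that averages a function over each peak and leaves it unchanged elsewhere. Then $\chi_\tau=\Pi_\tau\Psi_\tau'$. Define

$$\Sigma(\tau)=\|\Pi_\tau1_{\mathcal A}\|^2=\kappa-\sum_jm_jv_j(1-v_j). \tag{20}$$

In the language of sticky particles, $\tau$ is the time and $\Sigma/2$ is the kinetic energy. We claim that for $0<\tau<\tau'$

$$\Sigma(\tau')\le\frac{s(\tau')-s(\tau)}{\tau'-\tau}\le\Sigma(\tau). \tag{21}$$

By property 2, $\chi_{\tau'}-\chi_\tau$ lies in the range of $\Pi_\tau$. Hence $s(\tau')-s(\tau)\le\Sigma(\tau)^{1/2}\|\chi_{\tau'}-\chi_\tau\|$. The limit of (14) reads $\|\chi_{\tau'}-\chi_\tau\|^2\le(\tau'-\tau)(s(\tau')-s(\tau))$. These two inequalities give the upper bound.

Property 2 also gives $\Pi_{\tau'}\Pi_\tau=\Pi_{\tau'}$, so $\chi_{\tau'}=\Pi_{\tau'}\chi_\tau+(\tau'-\tau)\Pi_{\tau'}1_{\mathcal A}$. Therefore

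$$s(\tau')-s(\tau)=(\tau'-\tau)\Sigma(\tau')+\int_0^1(\Pi_{\tau'}1_{\mathcal A}-1_{\mathcal A})\,\chi_\tau\,du .$$

On each peak of $O_{\tau'}$, the function $F$ lies above its chord, because $\Psi_{\tau'}$ does and the parabola lies below its own. After an integration by parts, this peak contributes $\int(F-\text{chord})\,d\chi_\tau\ge0$ to the last integral. This proves (21). Wherever $\Sigma$ is continuous we thus have

$$\phi''(s(\tau))=1/\Sigma(\tau), \tag{22}$$

and $\phi''$ jumps exactly where $\Sigma$ does.

### 4.3 Second-order transitions

The function $\Psi_\tau-\check\Psi_\tau$ is continuous in $\tau$, uniformly in $u$. Together with property 2, this shows that the peaks and $\Sigma$ are left-continuous in $\tau$.

As $\tau'\downarrow\tau$, the closure of a peak decreases to an interval on which $\check\Psi_\tau$ is affine, and at whose ends $\Psi_\tau=\check\Psi_\tau$. Since $\Psi_\tau$ consists of finitely many strictly convex arcs, it meets a line at finitely many points. The interval is therefore a union of closures of adjacent peaks of $O_\tau$. If each such interval contains only one peak, $\Sigma$ is continuous at $\tau$.

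Otherwise some peaks merge. A peak $(u_0,u_1)$ is located at $\chi_\tau=2\alpha(u_0+u_1-1)+\tau v$. Two adjacent peaks at the same location thus satisfy $v_1-v_2=2\alpha(m_1+m_2)/\tau>0$, and averaging over their union strictly lowers $\Sigma$. For a single merger of two peaks,

$$\Sigma(\tau)-\Sigma(\tau^+)=\frac{m_1m_2}{m_1+m_2}(v_1-v_2)^2=\frac{4\alpha^2}{\tau^2}\,m_1m_2(m_1+m_2). \tag{23}$$

By property 1 there are only finitely many mergers. By property 3, $\Sigma(0^\pm)=\kappa$, so $\phi''$ is continuous at $s^*$. Property 3 also shows that the $c_j$ lie in distinct peaks for small $\tau$.

If $[c_i,c_j]\subset\{F>\check F\}$ with $c_i<c_j$, then $[c_i,c_j]\subset O_\tau$ for large $\tau$, because $\Psi_\tau/\tau\to F$ uniformly. A merger must then occur. The converse follows from properties 1 and 2. This proves Theorem 1. ∎

**Two blocks.** Take $\mathcal A=[0,\frac13]\cup[\frac12,\frac23]$ and $\tau=6\alpha$. The function $\Psi_\tau(u)-3\alpha u$ is symmetric about $\frac12$. It equals $\alpha u(1+2u)$ on $[0,\frac13]$ and $\alpha(1-2u)(2-u)$ on $[\frac13,\frac12]$. Two peaks of mass $\frac12$, with $v_1=\frac23$ and $v_2=\frac13$, therefore merge at the position $3\alpha$, that is at $s=3\alpha/2$. There $\Sigma$ drops from $5/18$ to $1/4$.

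**The rightmost charges and the shape of their peak.** Take $\mathcal A=[1-\kappa,1]$ and $\tau=-\mu$ with $0<\mu<8\alpha\min(\kappa,1-\kappa)$. This is phase II of [8]. The only peak is $|u-1+\kappa|<h$ with $h=\mu/(8\alpha)$, and on it

$$\Psi_\tau-\check\Psi_\tau=2\alpha\,(h-|u-1+\kappa|)^2 .$$

Equation (20) gives $ds/d\mu=-\kappa+\mu/(16\alpha)$, in agreement with [8].

Lemma 2(b) also resolves the interior of this peak. Let $k=\lfloor(1-\kappa)N\rfloor$ and $0<|r|<h$. For the gaps between $k$ and $k+\lfloor rN\rfloor$ we have $\lambda_*\asymp N^2$ and $\bar w\asymp1/N$. Hence, in probability,

$$N^2(x_{k+\lfloor rN\rfloor}-x_k)\to\int_0^r\frac{dv}{2\alpha(h-|v|)^2}.$$

Inverting this relation, the peak has the limiting mass density $\mu^2/[2\alpha(4+\mu|z|)^2]$ in the variable $z=N^2(x-x_k)$. This profile is deterministic with algebraic tails, whereas the profile (8) is random and compactly supported.

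## 5. Large deviations for a random set of ranks

From now on the $\xi_i$ are independent Bernoulli variables of mean $\kappa$ and variance $\sigma^2=\kappa(1-\kappa)$. The symbols $\mathbb P$, $\mathbb E$ and $O_{\mathbb P}$ refer to this randomness. Let $R_k=\sum_{i\le k}(\xi_i-\kappa)$. For a rank $k$ and a number $\ell\ge1$, put

$$Y=\max_{0\le k+j\le N}\Big\{\frac{|R_{k+j}-R_k|}{\sigma\sqrt\ell}-\frac{j^2}{4\ell^2}\Big\}. \tag{24}$$

Hoeffding's maximal inequality, applied to each range $q\ell\le|j|\le(q+1)\ell$, gives

$$\mathbb P(Y>x)\le4\sum_{q\ge0}\exp\Big(-\frac{2\sigma^2(x+q^2/4)^2}{q+1}\Big),\qquad x>0 .$$

All moments of $Y$ are therefore bounded uniformly in $N$, $k$ and $\ell$.

### 5.1 The energy gained at fixed force

**Lemma 3.** *Let $t=t_N$ be deterministic, with $|t|\to\infty$ and $t=O(N)$. Put $\ell=(2\sigma|t|/a)^{2/3}$. Then $G(t)/(\frac12Na^2\ell^2)\to c_0$ in probability.*

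*Proof.* Define $G_0$ as $G$ in (13), with $\kappa$ in place of $\kappa_N$. The difference $G_0-G=\frac12N(\kappa_N-\kappa)^2t^2$ has mean $O(\ell^3)=o(N\ell^2)$, so it suffices to study $G_0$.

We first decompose $G_0$ over level sets. Put $\tilde z=b+t(\xi-\kappa\mathbf 1)$, $U_v(k)=\sum_{i\le k}(\tilde z_i-v)$ and $k_y(v)=\#\{i:y_i\le v\}$. For $y\in K$, the quantity to be maximised is

$$\sum_i\int_{b_i}^{y_i}(\tilde z_i-v)\,dv=\int_{\mathbb R}\big[U_v(k_b(v))-U_v(k_y(v))\big]\,dv .$$

When $y$ is the sequence of slopes of the convex minorant of the partial sums of $\tilde z$, the index $k_y(v)$ minimises $U_v$ for all $v$ at once. Set $r=N/2+v/a$. Then $U_v(k)=tR_k+\frac a2(k-r)^2$ up to a term independent of $k$. Moreover $k_b(v)$ is the point $[r]$ of $\{0,\dots,N\}$ nearest to $r$. Hence

$$G_0(t)=a\int_{\mathbb R}M(r)\,dr,\qquad M(r)=\max_{0\le k\le N}\Big\{t(R_{[r]}-R_k)-\frac a2\big[(k-r)^2-([r]-r)^2\big]\Big\}. \tag{25}$$

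Write $j=k-[r]$, and note that $|t|\sigma\sqrt\ell=a\ell^2/2$.

*The range $0\le r\le N$.* The square bracket in (25) differs from $j^2$ by at most $|j|$. Consequently $\hat M=2M/(a\ell^2)$ satisfies $0\le\hat M\le Y+1$, with $Y$ taken at the rank $[r]$. Any maximiser $u=j/\ell$ obeys $\frac34u^2-|u|\le Y$, so it is tight.

For $0<\theta<\theta'<1$, Donsker's theorem now shows that $\hat M(\theta N)$ and $\hat M(\theta'N)$ converge jointly to two copies of $\max[B(u)-u^2]$. These copies are independent because $\ell\ll N$. By the moment bounds on $Y$ and dominated convergence, the first two moments of $N^{-1}\int_0^N\hat M\,dr$ tend to $c_0$ and $c_0^2$. This average therefore tends to $c_0$ in probability.

*The range $r\notin[0,N]$.* At distance $h$ from $[0,N]$, the bracket equals $j^2+2h|j|$. So $M$ is nonincreasing in $h$ and vanishes for $h\ge|t|/a$. By Hoeffding's lemma, $\exp[\vartheta(\pm tR_j-ahj)]$ is a supermartingale for $\vartheta=8ah/t^2$. The same holds for the walk read backwards from $N$. Thus $\mathbb P(M>x)\le e^{-\vartheta x}$ and $\mathbb EM\le t^2/(8ah)$.

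We use this bound for $h\ge1$, and $\mathbb EM=O(\ell^2)$ for $h\le1$. The mean contribution of this range is then $O(\ell^3\ln N)$. This is $o(N\ell^2)$, since $\ell=O(N^{2/3})$. ∎

### 5.2 From fixed force to fixed $s$

Put $t_0=N\Delta/\kappa_N^2$ and $t_*=N\Delta/\kappa^2$. The number $\ell$ in (4) is exactly $(2\sigma|t_*|/a)^{2/3}$. By (13) and (15),

$$I=\frac{N^3\Delta^2}{2\kappa_N^2}-\min_{t'}\Big\{\tfrac12N\kappa_N^2(t'-t_0)^2+G(t')\Big\}, \tag{26}$$

and the minimum is attained at the multiplier $t$.

The function $G$ is monotone on each half-line. Applying Lemma 3 at $(1\pm\epsilon)t_*$, we obtain $G(t')/(\frac12Na^2\ell^2)\to c_0$ for every random $t'$ with $t'/t_*\to1$ in probability. This applies to $t_0$.

The minimum in (26) is at most $G(t_0)=O_{\mathbb P}(N|t_*|^{4/3})$. It follows that $t-t_0=O_{\mathbb P}(|t_*|^{2/3})$, so $t/t_*\to1$ as well. Since the minimum lies between $G(t)$ and $G(t_0)$, it equals $(1+o(1))\,8c_0\alpha^2N\ell^2$.

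The error in Lemma 1 is $O_{\mathbb P}(N\ln|t_*|)$, which is negligible compared with $N\ell^2$. Substituting (4) gives (6) and proves Theorem 2. ∎

For fixed $\Delta\ne0$ we shall need a sharper estimate of $t$. By convexity,

$$N\kappa_N^2|t-t_0|=|G'(t)|\le G(2t)/|t|=O_{\mathbb P}(N^{4/3}).$$

Since $\kappa_N-\kappa=O_{\mathbb P}(N^{-1/2})$, this gives

$$t-t_*=O_{\mathbb P}(N^{1/2}), \tag{27}$$

which is small compared with $\ell\asymp N^{2/3}$.

## 6. The shape of the droplets

### 6.1 The ground state near a given charge

Let $\Delta$ and $k$ be as in Theorem 3, and let $t$ be the multiplier. Put $v_0=a(k-N/2)+t\kappa$ and

$$X_N(u)=\frac{2}{a\ell^2}\big[W(k+u\ell)-W(k)-v_0u\ell\big].$$

For integer $j$, equation (10) gives

$$X_N(j/\ell)=\frac{j^2}{\ell^2}+\frac{t}{|t_*|}\,\frac{R_{k+j}-R_k}{\sigma\sqrt\ell}.$$

Hence $X_N\to X$ in law, locally uniformly. Moreover $X_N(u)\ge u^2/2-2Y$ on the whole domain of $X_N$, as soon as $|t|\le2|t_*|$.

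It suffices to prove the theorem along a further subsequence of any given subsequence. By Skorokhod's representation theorem, we may then couple the sets $A$ so that almost surely $X_N\to X$ locally uniformly, $Y$ stays bounded and $(t-t_*)/\ell\to0$. We fix such a realisation. Until the end of Section 6.2, convergence in probability refers to the conditioned thermal measure.

The quadratic lower bound confines the maximisers of $\omega u-X_N(u)$ to a bounded set when the slope $\omega$ is bounded. The Legendre transforms of the $X_N$ therefore converge locally uniformly. The functions $\check X_N$ are locally uniformly bounded, and hence so are their slopes. A second Legendre transform then gives $\check X_N\to\check X$ locally uniformly. By (11),

$$\lambda_{k+j}=\frac{a\ell^2}{2}\,(X_N-\check X_N)(j/\ell),\qquad p_{k+j}=v_0+\frac{a\ell}{2}\,\check X_N'(j/\ell), \tag{28}$$

where the derivative is taken from the left.

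Put $\mathsf e=X-\check X$. By Lemma 4(a) of the Appendix, $\mathsf e>0$ on $(u_-,u_+)\ni0$, and $[u_-,u_+]$ is a maximal interval on which $\check X$ is affine.

### 6.2 The droplet at positive temperature

By Lemma 2(a) and $\ell\gg N^{1/2}$, we have $\max_i|y_i-p_i|/\ell\to0$ in probability. By (27), $v_0=b_k+N\Delta/\kappa+o(\ell)$. Equation (28) therefore gives

$$\frac{y_k-b_k-N\Delta/\kappa}{a\ell}\to\tfrac12\check X'(0).$$

Together with Lemma 4(b), this proves (7).

Now consider the charge $i=k+\lfloor u\ell\rfloor$. If $u\notin[u_-,u_+]$, both one-sided slopes of $\check X$ at $u$ lie strictly on the same side of $\check X'(0)$. With probability tending to one, $|x_i-x_k|$ is then at least of order $\ell/N\asymp N^{-1/3}$, so $i\notin D$.

If $u\in(u_-,u_+)$ and $u\ne0$, we apply Lemma 2(b) to the gaps between $k$ and $i$. By (28),

$$\lambda_*\asymp\ell^2\asymp N^{4/3},\qquad \bar w=(1+o(1))\,\frac{2}{a\ell}\,\Big|\int_0^u\frac{dv}{\mathsf e(v)}\Big| .$$

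The right side of (17) is thus $O(N^{-1/3})$, and $w/\bar w\to1$ in probability. In other words,

$$\alpha N\ell\,(x_{k+\lfloor u\ell\rfloor}-x_k)\to Q(u)=\int_0^u\frac{dv}{2\mathsf e(v)}. \tag{29}$$

In particular $|x_i-x_k|$ is of order $N^{-5/3}$, so $i\in D$ with probability tending to one.

The set $D$ is an interval of ranks, and we have shown that the ends of $(D-k)/\ell$ tend to $u_\pm$. For bounded continuous $f$, equation (29) and dominated convergence give

$$\int f\,d\nu_N\to\int_{u_-}^{u_+}f(Q(u))\,du=:\int f\,d\nu \tag{30}$$

in probability. The limit $\nu$ depends only on $X$, and not on the thermal sample. This proves that the profile is frozen.

### 6.3 Identification with the Edwards ring

We use two classical identities. Let $\gamma$ be a Brownian excursion of duration $m$, let $L$ be its occupation density, and let $q$ be the inverse of $z\mapsto\int_0^zL$.

- *Jeulin's identity* [22]: the process $\frac12L(q(u))$, $0\le u\le m$, is a Brownian excursion of duration $m$.
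- *The Vervaat–Biane identity* [23]: if $T$ is uniform on $[0,m]$ and independent of $\gamma$, then $\gamma((T+u)\bmod m)-\gamma(T)$, $0\le u\le m$, is a Brownian bridge.

Condition on $m$. By Lemma 4(c), $U=-u_-$ is uniform on $[0,m]$. Independently of $U$, the path $\mathsf e(u_-+\cdot)$ is a Brownian excursion reweighted by $\exp(-2\int\mathsf e)$.

First omit this weight. By Jeulin's identity we may take $\mathsf e(u_-+u)=\frac12L(q(u))$, with $\gamma$ independent of $U$. Since $q'=1/L(q)$ on $(0,m)$, we get $Q(u)=q(u+U)-q(U)$. Thus $\nu$ is the occupation measure of $\gamma$, translated by $-q(U)$. Given $\gamma$, the variable $q(U)$ has the same law as $\gamma(T)$. By the second identity, $\nu$ is distributed as the occupation measure of a Brownian bridge.

It remains to restore the weight. We have

$$2\int_{u_-}^{u_+}\mathsf e(u)\,du=\int_0^mL(q(u))\,du=\int L(z)^2\,dz .$$

The last integral is unchanged by translations, so the weight is exactly the Edwards weight of $\nu$. This proves (8) and completes the proof of Theorem 3. ∎

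## 7. Conclusion

The response of the $1d$OCP to a constraint on a partial centre of mass depends strongly on which ranks are selected. For one block the rate function is twice continuously differentiable. For several blocks, delta peaks may merge, and each merger is a second-order transition. For a random set of ranks the leading rate function is a parabola. The interaction then appears at order $N^{7/3}$, through droplets whose profile is that of an Edwards ring.

Some questions remain open. Theorem 2 excludes $\Delta=O(1/N)$, where the energy gain is no larger than the entropy. Theorem 3 is proved only for fixed $\Delta$, and it describes the mass of a droplet but not its few outermost charges. It would also be interesting to study frozen random ranks in the log-gas, where the repulsion diverges at contact.

## Appendix. Brownian motion above its parabolic hull

The following facts are essentially known from the study of Burgers turbulence with white noise initial data [13, 14, 24]. We derive them in the form used above. A *contact point* is a point where $X=\check X$.

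**Lemma 4.** *(a) Almost surely $0$ is not a contact point, and $[u_-,u_+]$ is a maximal interval on which $\check X$ is affine.*

*(b) $\frac12\check X'(0)$ has the law of $\operatorname{argmax}[B(u)-u^2]$.*

*(c) Given $m$, the variable $-u_-$ is uniform on $[0,m]$. Given $(u_-,u_+)$, the path $\mathsf e=X-\check X$ on $[u_-,u_+]$ is a Brownian excursion reweighted by $\exp(-2\int\mathsf e)$.*

*Proof.* (a) Since $\liminf_{u\downarrow0}B(u)/u=-\infty$, there is no supporting line at $0$. As $X$ grows superlinearly, a maximal affine interval of $\check X$ is bounded and its ends are contact points. It is thus enough to exclude a supporting line with three contact points.

Take disjoint compact rational intervals $J_1<J_2<J_3$. At most one line lies below $X$ on $J_1\cup J_3$ and touches it in both, since the difference of two such lines would vanish in $J_1$ and in $J_3$. Choose a smooth compactly supported $h$ equal to $1$ on $J_2$ and to $0$ on $J_1\cup J_3$. Write $B=\tilde B+\zeta\,(h-h(0))$, with $\zeta$ a nondegenerate Gaussian variable independent of $\tilde B$. Given $\tilde B$, that line supports $X$ on $J_2$ for at most one value of $\zeta$. This event has probability zero.

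(b) For each $c$, the process $X(u+c)-X(c)-2cu$ has the law of $X$. Hence the contact set is stationary. Also, the minimiser of $X(u)-2cu$ is distributed as $c+V$, where $V=\operatorname{argmin}X$ is almost surely unique [12, 13]. Therefore $\mathbb P(\check X'(0)<2c)=\mathbb P(c+V>0)$. The claim follows from the symmetries $u\to-u$ and $B\to-B$.

(c) Let $f\ge0$. If $u$ and $u'$ lie in the same component of $\{X>\check X\}$, with left end $u_0$ and length $m'$, set $\Gamma(u,u')=f(u'-u_0,m')/m'$. Otherwise set $\Gamma=0$. Stationarity gives $\mathbb E\Gamma(0,u)=\mathbb E\Gamma(-u,0)$. Integrating over $u$, we find

$$\mathbb E\Big[\frac1m\int_0^mf(v,m)\,dv\Big]=\mathbb Ef(-u_-,m),$$

which is the first claim.

For the second claim, fix $v<0<v'$, and let $\mathcal F$ be generated by $X(u)-X(v)$ for $u\notin(v,v')$. The convex minorant of $X$ restricted to $\mathbb R\setminus(v,v')$ coincides on $[v,v']$ with an affine function $l$. Its nearest contact points $v_-\le v$ and $v_+\ge v'$ are $\mathcal F$-measurable. We have

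$$\{u_-<v,\ v'<u_+\}=\{X>l\text{ on }[v,v']\},$$

and on this event $u_\pm=v_\pm$ and $\mathsf e=X-l$ on $[v,v']$.

Given $\mathcal F$, the path $X-l$ on $[v,v']$ is a Brownian bridge between its end values, plus $(u-v)(u-v')$. By the Cameron–Martin formula and an integration by parts, this is the same bridge reweighted by $\exp(-2\int(X-l))$. Conditioning it to stay positive gives a three-dimensional Bessel bridge with the same weight.

Now let $v_n$ and $v_n'$ be the first and last points of $2^{-n}\mathbb Z$ in $(u_-,u_+)$. For large $n$ we have $v_n<0<v_n'$. The event $\{v_n=v,\ v_n'=v'\}$ is the intersection of the positivity event above with an event in $\mathcal F$. Given $u_-$, $u_+$, $\mathsf e(v_n)$ and $\mathsf e(v_n')$, the path $\mathsf e$ on $[v_n,v_n']$ is therefore the reweighted Bessel bridge.

As $n\to\infty$, the end values tend to $0$ and the duration tends to $m$. The Bessel bridge then converges in law to the Brownian excursion [25]. Since the weight is bounded, positive and continuous, the claim follows. ∎
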